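# Arbitrary buy regions in order books with stochastic liquidity

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the depth of an order book is random, it can be optimal to buy if the remaining order is of medium size and to wait if it is small or large. Fruth, Schöneborn, and Urusov discovered this effect and excluded it under a convexity condition. They asked which other patterns are possible and whether the condition can be relaxed. We study both questions in their model of a risk-neutral buyer in a block-shaped book, with constant resilience. The possible buy regions at a given time before maturity and a given depth are exactly the subsets of $(0,\infty)$ that equal the closure in $\mathbb R$ of their interior. Each arises from a time-inhomogeneous diffusion with piecewise smooth coefficients, arbitrarily small volatility and an arbitrarily small violation of the convexity condition. In its non-strict form, that condition is maximal among convex pointwise conditions on relative drift and variance that guarantee a single barrier for all horizons. With three trading dates the buy region is always an interval, whereas four suitably chosen dates produce all of the above sets. Arbitrarily many components also occur for smooth diffusions with relative volatility bounded away from zero.

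## 1 Introduction

An investor who works a large order through a limit order book repeatedly has to decide whether to buy or to let the book recover. In the model of Obizhaeva and Wang (2013), a threshold settles this. She buys when the ratio of her remaining order to the current price deviation exceeds a barrier, and otherwise she waits. This is called wait region / buy region (WR-BR) structure. It reduces the control problem to the computation of one free boundary.

Fruth, Schöneborn, and Urusov (2019) proved that this structure survives when the depth follows a diffusion satisfying a condition that makes the cost convex. They also found examples with a second wait region, located at large orders. They left open whether there can be several buy regions, and how far the WR-BR theorem extends beyond convexity.

We determine all possible buy regions. At a given time before maturity and a given depth, the buy region is the closure of its interior and stays away from zero, and there is no other restriction. For instance, it can have infinitely many components, and its boundary can be a Cantor set of positive Lebesgue measure. These patterns do not come from indifference: in the interior of the prescribed set every optimal strategy starts with a block trade, and outside the set none does.

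The models that produce these sets are one-dimensional time-inhomogeneous diffusions. They can be taken arbitrarily close to both of the classes known to have WR-BR structure. Their paths stay uniformly close to a deterministic function, and the convexity condition fails by an arbitrarily small amount, on an arbitrarily short time interval. We deduce that no convex enlargement of the non-strict convexity condition guarantees WR-BR structure for all horizons.

Optimal execution in a resilient book of fixed shape is treated by Alfonsi, Fruth, and Schied (2010) and Predoiu, Shaikhet, and Shreve (2011). For continuous deterministic depth, Fruth, Schöneborn, and Urusov (2014) obtain WR-BR structure without any convexity assumption. Bank and Fruth (2014) show that the deterministic problem can be convexified. We use their resilience-adjusted variables and their idea of postponing trades.

For stochastic depth, Ackermann, Kruse, and Urusov (2021a, 2021b) allow trading in both directions at one price. Their problem is linear-quadratic, so the question of wait regions does not arise. Becherer, Bilarev, and Frentrup (2018) and Chevalier, Hafsi, Ly Vath, and Pulido (2025) study free boundaries for one-sided trading in different models, in which noise enters the impact process.

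Disconnected action or wait regions are known in other singular control problems; see De Angelis, Ferrari, and Moriarty (2014) and Moriarty and Rodosthenous (2024). In spirit, our result resembles the theorem of Boldrin and Montrucchio (1986) that any sufficiently smooth policy function is optimal in some growth model. They are free to choose the objective. Here the cost functional is fixed, and we choose only the dynamics of the depth.

Section 2 compares our results with the closest earlier ones. Section 3 describes the model, and Section 4 derives restrictions on buy regions. Section 5 states the main theorem and presents the construction. Section 6 treats nondegenerate volatility, and Section 7 concludes. The longer proofs are in Appendices A, B and C.

## 2 Connection to previous work

We refer to Fruth, Schöneborn, and Urusov (2019) as FSU.

**Model.** We use the model and the definition of the buy region from FSU. We take the resilience to be constant, so none of our effects depends on its variation.

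**Topic 1: Possible structures.** FSU prove WR-BR structure for two trading dates. For three dates they give a two-scenario example and a numerical Cox–Ingersoll–Ross (CIR) example with WR-BR-WR structure. Fruth (2011) has a two-scenario example in continuous time. Section 9 of FSU asks what else can occur. Proposition 4.5 shows that three dates never give a second buy region. Corollary 5.2 gives the complete list for four freely chosen dates and for continuous time.

**Topic 2: The role of convexity.** Theorem 5.2 of FSU gives WR-BR structure under a pointwise inequality between resilience, drift and variance, together with integrability conditions. Their Section 9 asks whether this assumption can be weakened. Corollary 5.3 settles the question for convex pointwise conditions on relative drift and variance. It leaves room for conditions of other kinds, such as conditions on derivatives of the coefficients.

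## 3 Model description

Fix a horizon $T>0$, a resilience $\rho>0$ and a filtration satisfying the usual conditions. The illiquidity $K$, which is the reciprocal of the depth, is a Markov process for this filtration with values in $(0,\infty)$ and finite first moments.

A strategy $\Theta\in\mathcal A_t(x)$ is adapted, increasing and left-continuous, with $\Theta_t=0$ and $\Theta_{T+}=x$. In discrete time it trades only on a given finite grid containing $t$ and $T$. The price deviation, the cost and the value function are given by
$$dD_r=-\rho D_r\,dr+K_r\,d\Theta_r,\qquad D_t=\delta\ge0,$$
$$J(t,\delta,\Theta,\kappa)=\mathbb E_{t,\kappa}\int_{[t,T]}\Big(D_r+\frac{K_r}{2}\Delta\Theta_r\Big)d\Theta_r,\qquad U(t,\delta,x,\kappa)=\inf_{\Theta\in\mathcal A_t(x)}J(t,\delta,\Theta,\kappa).$$
Under $\mathbb E_{t,\kappa}$ we have $K_t=\kappa$. The function $U$ is homogeneous of degree two in $(\delta,x)$. Two simultaneous trades have the same effect as their sum, so
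$$U(t,\delta,x,\kappa)\le\Big(\delta+\frac\kappa2\xi\Big)\xi+U(t,\delta+\kappa\xi,x-\xi,\kappa),\qquad 0\le\xi\le x.\tag{1}$$

We call $K$ a *piecewise smooth diffusion* if
$$dK_t=K_t\big(m(t,K_t)\,dt+s(t,K_t)\,dW_t\big)$$
and $[0,T]$ splits into finitely many intervals on each of which $m$ and $s$, as functions of $(t,\log\kappa)$, are bounded with bounded derivatives of all orders. If one interval suffices, we call $K$ a *smooth diffusion*. The *characteristics* of $K$ are the values of $(m,v)$, where $v=s^2$.

These diffusions satisfy the integrability conditions of FSU. The convexity condition, Assumption 5.1 i) of FSU, says that the characteristics lie in the wedge
$$\mathcal W=\{(m,v):0\le v<2\rho+m\}.$$

## 4 Basic structure of buy regions

**Definition 4.1** (Buy region). The *inner buy region* $Br_{t,\kappa}$ is the set of $y>0$ for which (1), with $(\delta,x)=(1,y)$, is an equality for some $\xi\in(0,y)$. The *buy region* $BR_{t,\kappa}$ is its closure in $\mathbb R$. The model has *WR-BR structure* if every $Br_{t,\kappa}$ has the form $(c,\infty)$ with $c\in[0,\infty]$.

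Fix $t<T$ and $\kappa>0$, and put
$$H(u)=U\Big(t,u,\frac{1-u}{\kappa},\kappa\Big)+\frac{u^2}{2\kappa}\quad(0\le u\le1),\qquad F(a)=U(t,a,1,\kappa)\quad(a\ge0).$$
The ratio $y=x/\delta$ corresponds to $u=1/(1+\kappa y)$ and to $a=1/y$. Thus small $u$ means a large order.

**Lemma 4.2** (Buy regions are flat pieces). *The function $H$ is nondecreasing, and $y\in Br_{t,\kappa}$ if and only if $H$ is constant on a right neighbourhood of $1/(1+\kappa y)$. The function $F$ is concave, with right derivative $F'\in[e^{-\rho(T-t)},1]$. The right derivative of $H$ at $a/(a+\kappa)$ is a positive multiple of*
$$G(a)=a+(a+\kappa)F'(a)-2F(a).$$

*Proof.* A block trade preserves $\delta+\kappa x$, and its cost is the increase of $\delta^2/(2\kappa)$. So the first claims follow from (1) and homogeneity. For each $\Theta\in\mathcal A_t(1)$, the cost is affine in $\delta$ with slope in $[e^{-\rho(T-t)},1]$, which gives the claims on $F$. Finally, differentiate $H(a/(a+\kappa))=(F(a)+a^2/(2\kappa))/(a+\kappa)^2$. ∎

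Call $B\subset(0,\infty)$ *regular* if it is the closure in $\mathbb R$ of its interior. A nonempty regular set has a positive minimum.

**Proposition 4.3** (Necessary conditions). *For $t<T$, in discrete or continuous time, $BR_{t,\kappa}$ is regular, and*
$$Br_{t,\kappa}=\{y:(y-\epsilon,y]\subset BR_{t,\kappa}\text{ for some }\epsilon>0\}.$$

*Proof.* By Lemma 4.2, each $y\in Br_{t,\kappa}$ has a left neighbourhood in $Br_{t,\kappa}$. Hence $BR_{t,\kappa}$ is the closure of its interior. Conversely, if $(y-\epsilon,y]\subset BR_{t,\kappa}$, then $G$ vanishes on a dense subset of a right neighbourhood of $1/y$. By right-continuity it vanishes on all of it, so $y\in Br_{t,\kappa}$.

Let $d=e^{-\rho(T-t)}$. Buying everything at $T$ gives $2F(a)\le2da+\mathbb E_{t,\kappa}K_T$. Therefore
$$G(a)\ge(1-d)a+d\kappa-\mathbb E_{t,\kappa}K_T.\tag{2}$$
This is positive for large $a$, so $0\notin BR_{t,\kappa}$. ∎

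The next statement is the structural part of the theorem of FSU, with a non-strict inequality.

**Proposition 4.4** (Convex case). *A piecewise smooth diffusion with characteristics in $\overline{\mathcal W}$ has WR-BR structure.*

*Proof.* By formula (14) of FSU, as extended in their Appendix E,
$$J+\frac{\delta^2}{2\kappa}=\frac12\mathbb E_{t,\kappa}\Big[\frac{D_{T+}^2}{K_T}+\int_t^T\frac{2\rho+m-v}{K_r}D_r^2\,dr\Big].$$
This is jointly convex in $(\delta,\Theta)$, so $H$ is convex. A nondecreasing convex function can be flat only on an initial interval. ∎

**Proposition 4.5** (Three trading dates). *With trading dates $t_0<t_1<t_2=T$, the set $BR_{t_0,\kappa}$ is an interval, possibly empty or unbounded.*

*Proof.* Let $d=e^{-\rho(t_2-t_1)}$, $k=K_{t_1}$ and $k'=\mathbb E_{t_1,k}K_{t_2}$. Minimising over the trade at $t_1$ gives
$$U(t_1,\delta,x,k)=d\delta x+\frac{k'}2x^2-\frac{\big((k'-dk)x-(1-d)\delta\big)_+^2}{2(k+k'-2dk)},$$
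where the last term is absent if $k'\le dk$. At $t_0$ we have $H(u)=\min_{[u,1]}w$, where
$$w(u)=\frac{u^2}{2\kappa}+\mathbb E\,U\Big(t_1,e^{-\rho(t_1-t_0)}u,\frac{1-u}\kappa,K_{t_1}\Big).$$
Thus $w$ is a quadratic polynomial minus $\mathbb E[A(A'-u)_+^2]$, with random variables $A,A'\ge0$ such that $\mathbb E[AA'^2]<\infty$. Hence $w'$ is convex on $(0,1)$, and $\{w'\le0\}$ is an interval. So $H$ has at most one flat piece. ∎

## 5 The universality theorem

**Theorem 5.1** (Universality theorem). *Let $\rho,T,\kappa,\epsilon>0$, and let $B$ be a nonempty regular set. Let $m_0\in\mathbb R$ and $v_0>0$ satisfy*
$$2\rho+m_0<v_0\,(1-e^{-\rho T})\Big(1-\frac1{\sqrt{1+\kappa\min B}}\Big).\tag{3}$$
*Then there are a piecewise smooth diffusion $K$ and dates $0<t_1<t_2<T$ with the following properties.*

*(a) $BR_{0,\kappa}=B$, both in continuous time and on the grid $\{0,t_1,t_2,T\}$. For $K_0=\kappa$, the continuous-time problem has an optimal strategy that trades only on this grid.*

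*(b) Start from $(t,\delta,x,K_0)=(0,1,y,\kappa)$. If $y\notin B$, no optimal strategy has an initial block trade. If $y$ lies in a component $(y_-,y_+)$ of the interior of $B$, every optimal strategy starts with the block $(y-y_-)/(1+\kappa y_-)$.*

*(c) We have $v\le v_0$ everywhere. The characteristics lie in $\mathcal W$, except on one time interval of length at most $\epsilon$, where they lie on the segment from $(m_0,v_0)$ to $(-3\rho/2,0)\in\mathcal W$.*

*(d) There is a continuous deterministic function $\bar K$ with $\sup_t|K_t/\bar K_t-1|\le\epsilon$ almost surely under $\mathbb P_{0,\kappa}$.*

Condition (3) always holds for $(m_0,v_0)=(-2\rho,\epsilon)$. By (2), the empty set is the buy region for $K_t=\kappa e^{-\rho t}$. Together with Proposition 4.3, this gives the classification.

**Corollary 5.2** (Classification). *Fix $\rho,T,\kappa,\epsilon>0$. For $B\subset[0,\infty)$, the following are equivalent.*

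1. *$B$ is regular.*
2. *$B=BR_{0,\kappa}$ in some model.*
3. *$B=BR_{0,\kappa}$ in some model with four trading dates.*
4. *$B=BR_{0,\kappa}$ in continuous time for a piecewise smooth diffusion with $v\le\epsilon$ and $2\rho+m-v\ge-\epsilon$.*

**Corollary 5.3** (The convexity condition is maximal). *Let $\Sigma\subset\mathbb R\times[0,\infty)$ be convex and contain $\mathcal W$. Consider the piecewise smooth diffusions with characteristics in $\Sigma$.*

1. *If $\Sigma\subset\overline{\mathcal W}$, they all have WR-BR structure, for every horizon.*
2. *Otherwise there is $C>0$ such that, for all $T\ge C$ and $\kappa>0$, every regular $B\subset[C/\kappa,\infty)$ is $BR_{0,\kappa}$ for one of them.*

*Proof.* The first case is Proposition 4.4. In the second, convexity gives a point $(m_0,v_0)\in\Sigma$ with $v_0>0$ and $2\rho+m_0<v_0$. Then (3) holds when $T$ and $\kappa\min B$ are large, and the segment in (c) lies in $\Sigma$. ∎

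Theorem 5.1 is proved in Appendix B. The idea is as follows. A WR-BR-WR model, like the three-date example of FSU, can have a concave kink in $H$ where the second wait region begins. We build a family of such models, starting at $t_1$, in which the kink moves with the liquidity at $t_1$. Averaging over this family turns the kinks into a negative second derivative, whose size is controlled by the density of $K_{t_1}$. One density makes the investor indifferent, to leading order, among a whole range of initial trades. A perturbation of that density then produces the prescribed set exactly.

### 5.1 A family of models with a moving kink

Rescaling time and $K$, we may assume $\rho=\kappa=1$. This replaces $T$, $B$ and $(m_0,v_0)$ by $\rho T$, $\kappa B$ and $(m_0,v_0)/\rho$. Put
$$L_t=e^tK_t,\qquad Y_t=e^tD_t,\qquad X_t=x-\Theta_t,\qquad V_t(Y,X,l)=U(t,e^{-t}Y,X,e^{-t}l).$$
Then $dY=L\,d\Theta$. We say that $L$ *follows an arc* on $[t,t']$ if its path there is determined by $L_t$, is strictly increasing, and is an affine function of $e^{-r}$, $r\in[t,t']$.

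Define
$$R=1-e^{-T},\qquad u_*=(1+\min B)^{-1/2},\qquad b=1-R+Ru_*,\qquad\lambda=v_0(1-b)-2-m_0.$$
We have $u_*<b<1$, and (3) says that $\lambda>0$. Choose $c\in(0,\lambda(b-u_*))$, and define $\gamma$ and $\zeta$ by
$$v_0R\gamma=c+b-v_0b(1-b),\qquad\zeta(l)=u_*+\gamma(l-1).\tag{4}$$
By avoiding one value of $c$, we ensure that $\gamma\ne-u_*(1-u_*)$. The function
$$z_0(\theta)=\lambda-\frac{2c}{2b-u_*-\theta},\qquad-u_*<\theta<u_*,$$
is strictly decreasing with values in $(0,\lambda)$. Let $\theta_0$ be its inverse, and let $Z$ be a compact interval in its range.

Let $\alpha,\beta>0$; they will be fixed in Lemma 5.5. There are two small parameters: first $\nu$ is chosen, and then $h$. Set
$$t_0'=h^2,\qquad t_1=\alpha h,\qquad t_1'=t_1+h^2,\qquad t_2=t_1'+h,\qquad d=e^{-t_2}-e^{-T}.$$
For $z\in Z$, the process $L$ moves on $[t_1,T]$ as follows.

* On $[t_1,t_1']$ it follows the arc from $k(z)=1+\beta h+h^2z$ to $k'(z)=1+\beta h+hz$.
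* On $[t_1',t_2]$ it solves
$$dL=L\big(\bar m(L)\,dt+\sqrt{v_0}\,\chi(L)\,dW\big),\qquad\bar m=(m_0+1)\chi^2-\tfrac12(1-\chi^2).\tag{5}$$
Here $\chi$ is smooth, takes values in $[0,1]$, equals $1$ near $1$ and vanishes outside $[1-\nu,1+\nu]$. For small $h$ the process stays in $I=[1-2\nu,1+2\nu]$.
* On $[t_2,T]$ it follows the arc from $l=L_{t_2}$ to
$$\Lambda(l)=l\Big(1+\frac{e^Td\,\zeta(l)}{1-\zeta(l)}\Big).$$

**Proposition 5.4** (Moving kink). *Fix $u_3\in(0,u_*)$. For sufficiently small $\nu$ and then sufficiently small $h$, the value $V_{t_1}(\cdot,\cdot,k(z))$ is attained by trading at $t_1,t_2,T$ only. For $u\in[0,u_3]$ and $z\in Z$,*
$$\frac{u^2}2+V_{t_1}(u,1-u,k(z))=S_h(u,z)+h\min\{Q_h(u,z),0\}.\tag{6}$$
*Here $S_h$ and $Q_h$ are quadratic polynomials in $u$ with coefficients smooth in $z$. As $h\to0$,*
$$h^{-1}\partial_uS_h\to(\alpha+\beta)u-\beta b,\qquad Q_h\to-\frac{\lambda-z}2(u_*-u)(\theta_0(z)-u),\tag{7}$$
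*with convergence of the coefficients in $C(Z)$ and $C^1(Z)$, respectively. On all of $[0,1)$, the right derivative of the left-hand side of (6) is at least $h((\alpha+\beta)u-\beta)-O(h^2)$, uniformly in $u$ and $z$.*

### 5.2 Averaging over the position of the kink

The largest point of $\{1/(1+y):y\in B\}$ is $u_*^2$, which is less than $bu_*$. We can therefore choose
$$\theta_-=-u_*/2,\qquad u_*^2<u_0<u_1<u_2<\theta_+<\theta_+/b<u_3<u_*.$$
Take $Z$ with $z_0([\theta_-,\theta_+])$ in its interior.

By (7), the smaller root of $Q_h(\cdot,z)$ is smooth in $z$ and converges to $\theta_0$ in $C^1(Z)$. The larger root tends to $u_*$. For small $h$, the smaller root thus has a smooth inverse $z_h:[\theta_-,\theta_+]\to Z$ with $z_h'<0$. For $u\le u_3$, we have $Q_h(u,z_h(\theta))<0$ exactly when $u<\theta$.

Put $A_h(u,\theta)=h^{-1}\partial_uS_h(u,z_h(\theta))$ and $g_h(u,\theta)=\partial_uQ_h(u,z_h(\theta))$. These functions are affine in $u$. Their coefficients converge uniformly to those of
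$$A_0(u)=(\alpha+\beta)u-\beta b,\qquad g_0(u,\theta)=\frac{c\,(u_*+\theta-2u)}{2b-u_*-\theta}.$$
For small $h\ge0$, define
$$\mathcal T_hq(u)=\int_{\theta_-}^{\theta_+}\big(A_h(u,\theta)+g_h(u,\theta)\mathbf 1_{\{u<\theta\}}\big)\,q(\theta)\,d\theta .$$

Call a probability density on $[\theta_-,\theta_+]$ *attainable* if it is smooth, is positive in the interior, and agrees near each endpoint with the translate of the corresponding end of the density of $\tanh N$, where $N$ is standard normal.

**Lemma 5.5** (Indifference in the limit). *There are an attainable density $p_0$ and constants $\alpha,\beta>0$, independent of $\nu$ and $h$, such that $\varphi=\mathcal T_0p_0$ vanishes on $[0,u_0]$ and is positive on $(u_0,1]$. Moreover, $(\alpha+\beta)u_3>\beta$.*

**Lemma 5.6** (Exact prescription). *Let $f\in C^\infty(\mathbb R)$. For small $h$ there is an attainable density $p$ with*
$$\mathcal T_hp=\varphi+hf'\ \text{ on }[0,u_1],\qquad\mathcal T_hp>0\ \text{ on }[u_1,u_3].$$

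**Lemma 5.7** (Realisation by a diffusion). *For small $\nu$, small $h$ and every attainable $p$, the dynamics of Subsection 5.1 are part of a piecewise smooth diffusion with properties (c) and (d), for which $H$ at $(t,\kappa)=(0,1)$ is given by*
$$H(u)=\min_{[u,1]}w,\qquad w(u)=\frac{u^2}2+\int V_{t_1}\big(u,1-u,k(z_h(\theta))\big)\,p(\theta)\,d\theta.\tag{8}$$
*The value is attained on the grid $\{0,t_1,t_2,T\}$. Starting from $(\delta,x)=(u,1-u)$, the initial trade of every optimal strategy moves $u$ to a minimiser in (8).*

## 6 Example models with nondegenerate volatility

The volatility in Theorem 5.1 vanishes on parts of the state space, and the buy region is prescribed at one point $(0,\kappa)$. Finite patterns depend on neither feature.

**Theorem 6.1** (Smooth nondegenerate models). *Let $\rho,T,\kappa,\epsilon>0$, and let $C_b,C_w\subset(0,\infty)$ be disjoint compact sets. There is a smooth diffusion with*
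$$0<\inf v\le\sup v\le\epsilon,\qquad2\rho+m-v\ge-\epsilon,$$
*such that, in continuous time and for all $(t,\kappa')$ in a neighbourhood of $(0,\kappa)$,*
$$C_b\subset Br_{t,\kappa'},\qquad C_w\cap BR_{t,\kappa'}=\emptyset.$$

For example, take $C_b=\{1,3,\dots,2n-1\}$ and $C_w=\{2,4,\dots,2n\}$. Then the buy region has at least $n$ components on an open set of times and liquidity levels. The proof is in Appendix C.

## 7 Concluding discussions

**Summary.** Two trading dates give a single barrier, three give at most one buy interval, and four suitably chosen dates give every regular set. For diffusions, the inequality $2\rho+m-v\ge0$ gives a single barrier. For each $\epsilon>0$, the inequality $2\rho+m-v\ge-\epsilon$ places no restriction on the initial buy region beyond regularity.

**A remark on empty buy regions.** Section 6.2 of FSU states, without a detailed proof, that $Br_{t,\kappa}$ is empty if $\mathbb E_{t,\kappa}K_r$ is continuous in $r$ and $\mathbb E_{t,\kappa}K_{t'}<\kappa e^{-\rho(t'-t)}$ for some $t'>t$. For $t'=T$ this follows from (2). For $t'<T$ it needs further assumptions. Indeed, with $m_0=-2$ and $v_0<1$, our model has $\mathbb EL_{t_2}=k(z)+h(z-1)+o(h)<k(z)$, while its buy region at $t_1$ is nonempty. We do not use that statement.

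**Follow-up questions.** Our diffusions are time-inhomogeneous. Their drifts and the derivatives of their coefficients are large, and the cost differences that create the patterns are small. This leaves several questions open.

* Which buy regions occur for time-homogeneous diffusions, and in particular for the continuous-time CIR model?
* Can the number of components be bounded in terms of natural quantitative assumptions on the coefficients?
* How much can an investor lose by using the best single-barrier strategy?

## A Auxiliary results

We use the variables of Subsection 5.1. Let $\tau_q=\inf\{t:\Theta_{t+}>q\}$ be the stopping time at which share $q\in[0,x)$ is bought. The realised cost is
$$\int_0^xe^{-\tau_q}\,Y(q)\,dq,\qquad Y(q)=Y(0)+\int_0^qL_{\tau_{q'}}\,dq'.\tag{9}$$
In particular, $V_t$ is nondecreasing in $Y$, with Lipschitz constant at most $X$.

We use dynamic programming at deterministic times. In Appendix B this is a finite backward induction: each step gives a lower bound for all strategies and a strategy that attains it.

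**Lemma A.1** (Periods without trading). *Let $L$ be a diffusion that is bounded on $[t,t']$ from the given starting point.*

*(i) If $L$ follows an arc from $l$ to $l'$ on $[t,t']$, then*
$$V_t(Y,X,l)=\min_{0\le\xi\le X}\Big\{e^{-t}\Big(Y+\frac l2\xi\Big)\xi+V_{t'}(Y+l\xi,X-\xi,l')\Big\}.$$
*No optimal strategy trades in $(t,t')$.*

*(ii) If $L_r\ge L_{t'}$ for all $r\in[t,t']$ almost surely, it is optimal not to trade in $[t,t')$.*

*(iii) The conclusion of (ii) also holds if $V_{t'}$ is $C^1$ in $(Y,X)$ with locally bounded derivatives and*
$$e^{-r}Y+\mathbb E\big[(l\,\partial_Y-\partial_X)V_{t'}(Y,X,L_{t'})\mid L_r=l\big]\ge0\tag{10}$$
*for all $Y,X\ge0$ and all reachable $(r,l)$ with $t\le r<t'$.*

*Proof.* (i) Write $L_r=c_1-c_2e^{-r}$ with $c_1,c_2>0$. Suppose the shares $q\in[q_1,q_2)$ are bought in $[t,t')$. Since $e^{-\tau_q}=(c_1-Y'(q))/c_2$, their cost is
$$\frac{c_1}{c_2}\int_{q_1}^{q_2}Y(q)\,dq-\frac{Y(q_2)^2-Y(q_1)^2}{2c_2}.$$
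The slope of $Y(\cdot)$ lies in $[l,l']$. Given the endpoint values, the unique pointwise smallest such function has slope $l$ first and slope $l'$ afterwards. It corresponds to one block at $t$ and one at $t'$. By (1), the second block can be absorbed into $V_{t'}$. This gives the lower bound pathwise, strictly if any trading occurs in $(t,t')$. The smallest minimiser $\xi$ attains the bound.

(ii) Postponing all these trades to $t'$ increases neither $Y(q)$ nor $e^{-\tau_q}$ in (9).

(iii) The cost incurred on $[t,t')$, plus $V_{t'}(Y_{t'},X_{t'},L_{t'})-V_{t'}(Y_t,X_t,L_{t'})$, equals
$$\int_0^x\mathbf 1_{\{t\le\tau_q<t'\}}\Big(e^{-\tau_q}Y(q)+(L_{\tau_q}\partial_Y-\partial_X)V_{t'}\big(Y(q),x-q,L_{t'}\big)\Big)dq.$$
The variable $Y(q)$ is $\mathcal F_{\tau_q}$-measurable. By Fubini's theorem, the strong Markov property and (10), the expectation is nonnegative. ∎

## B Proof of the universality theorem

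Constants in $O(\nu)$ terms do not depend on $\nu$. Other constants may depend on $\nu$, but not on $h$ or $z$.

*Proof of Proposition 5.4.*

**Step 1: The value at $t_2$.** For small $\nu$ we have $0<\zeta<1$ on $I$. Apply Lemma A.1 (i) on $[t_2,T]$, with $V_T(Y,X,l)=e^{-T}(Y+lX/2)X$. The derivative of the cost with respect to the trade $\xi$ at $t_2$ is
$$d(Y+l\xi)-e^{-T}(\Lambda(l)-l)(X-\xi)=\frac{d\,l}{1-\zeta(l)}(\xi+\psi),$$
where
$$\psi=\psi(Y,X,l)=(1-\zeta(l))\frac Yl-\zeta(l)X.$$
Since $-\psi\le X$, we get
$$V_{t_2}=V^\circ+\Pi,\qquad\Pi=\frac{d\,l}{2(1-\zeta(l))}\psi_+^2.$$
Here $V^\circ$, the minimum over all real $\xi$, is a quadratic form in $(Y,X)$ that is smooth in $l$. The envelope theorem and the invariance of this minimum under block trades give
$$j:=\partial_YV^\circ=e^{-T}X-d\,\psi,\qquad\partial_XV^\circ=e^{-t_2}Y+l\,j.\tag{11}$$
At $(Y,X,l)=(u,1-u,1)$, and with $d$ replaced by its limit $R$, we have
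$$\psi=u-u_*,\qquad j=b-u,\qquad\partial_lj=R\gamma+(1-b)u.\tag{12}$$
The choice (4) gives the identity
$$u-(m_0+1)(b-u)-v_0\big(R\gamma+(1-b)u\big)=\lambda(b-u)-c.\tag{13}$$

**Step 2: No trading on $[t_1',t_2)$.** We check (10). By homogeneity, take $(Y,X)=(u,1-u)$. By (11), the contribution of $V^\circ$ is
$$(e^{-r}-e^{-t_2})u-\mathbb E[(L_{t_2}-l)\,j(L_{t_2})\mid L_r=l].$$
Two applications of Dynkin's formula show that this equals
$$(t_2-r)\big(u-\bar m\,l\,j-v_0\chi^2l^2\,\partial_lj+O(h)\big).$$
By (12) and (13), it therefore equals
$$(t_2-r)\Big(\chi^2\big(\lambda(b-u)-c\big)+(1-\chi^2)\frac{u+b}2+O(\nu)+O(h)\Big).\tag{14}$$
The contribution of $\Pi$ is at least a positive constant times $\mathbb E\psi_+$, because $\partial_Y\psi>0>\partial_X\psi$.

Fix $u_4>u_*$ with $\lambda(b-u_4)>c$. For $u\le u_4$, expression (14) is positive when $\nu$ and $h$ are small. For $u\ge u_4$, we have $\psi\ge(u_4-u_*)/2$ on $I$, so the contribution of $\Pi$ dominates (14), which is $O(h)$. Lemma A.1 (iii) applies.

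**Step 3: The choice at $t_1$.** From now on, expectations refer to $L_{t_1'}=k'=k'(z)$, and $k=k(z)$. Define
$$w_1(u,z)=\frac{e^{-t_1}u^2}{2k}+\mathbb E\,V_{t_2}\Big(u,\frac{1-u}k,L_{t_2}\Big)=w_1^\circ(u,z)+\pi(u,z),$$
where $\pi$ is the expectation of $\Pi$. Lemma A.1 (i) and Step 2 show that trading at $t_1,t_2,T$ suffices, and that
$$\frac{e^{-t_1}u^2}{2k}+V_{t_1}\Big(u,\frac{1-u}k,k\Big)=\min_{[u,1]}w_1(\cdot,z).\tag{15}$$

The function $w_1^\circ$ is quadratic in $u$ and smooth in $z$. By (11),
$$k\,\partial_uw_1^\circ=(e^{-t_1}-e^{-t_2})u-\mathbb E[(L_{t_2}-k')\,j(L_{t_2})]-(k'-k)\,\mathbb E\,j(L_{t_2}).$$
Dynkin's formula, (12) and (13) yield
$$h^{-1}\partial_uw_1^\circ\to g(u,z):=(\lambda-z)(b-u)-c=(\lambda-z)\Big(\frac{u_*+\theta_0(z)}2-u\Big).\tag{16}$$

The $z$-derivatives converge as well. Indeed, by Dynkin's formula, $h^{-1}\mathbb E[(L_{t_2}-k')j]$ is a time average of expectations of a smooth function. The derivative of the flow of (5) is bounded in $L^2$. So this average and $\mathbb Ej$ have bounded derivatives in $(k,k')$. It remains to note that $dk/dz=h^2$ and $dk'/dz=h$.

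**Step 4: The local minimum of $w_1$.** In the expectation defining $\pi$, we have
$$\psi=u-u_*+O(|L_{t_2}-1|+h).$$
In particular, $\pi=0$ for $u\le u_3$ when $\nu$ and $h$ are small. The function $\partial_u\pi$ is convex in $u$ and lies between two positive multiples of $\mathbb E\psi_+$. The fourth moment of $L_{t_2}-1$ gives
$$\mathbb P(|L_{t_2}-1|>\varepsilon)=O(h^2)\quad\text{for every fixed }\varepsilon>0.\tag{17}$$
Hence $\partial_u\pi=O(h^2)$ at each fixed $u<u_*$, while $\partial_u\pi$ stays bounded away from zero at each fixed $u>u_*$.

By (16), the convex function $\partial_uw_1$ is therefore positive at $0$, negative at any fixed point slightly below $u_*$, and positive at any fixed point above $u_*$, once $h$ is small. So $w_1$ first increases, then decreases, and then increases. Its interior local minimiser $\bar u(z)$ tends to $u_*$ uniformly. Convexity of $\partial_uw_1$ makes this zero of $\partial_uw_1$ nondegenerate. Put $\bar w(z)=w_1(\bar u(z),z)$.

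We claim that $\bar w$ is smooth. At $(Y,X,l)=(u_*,1-u_*,1)$ we have $\partial_l\psi=-\gamma-u_*(1-u_*)\ne0$. For small $\nu$ and $(u,k)$ near $(u_*,1)$, the function $\psi$ thus has exactly one zero in $I$. This zero is smooth in $(u,k)$ and lies in an open interval around $1$ on which $\chi=1$. On that interval, (5) has a transition density that is jointly smooth in both space variables. (This is interior parabolic regularity for the sum of the backward and forward equations.) Splitting the expectation with a cutoff around the zero shows that $\pi$ is smooth near $(\bar u(z),z)$. The claim follows from the implicit function theorem.

At $u=\bar u$ we have $\partial_u\pi=-\partial_uw_1^\circ=O(h)$, so $\mathbb E\psi_+=O(h)$. By (17), for every $\varepsilon>0$,
$$\mathbb E\psi_+^2\le\varepsilon\,\mathbb E\psi_++C\,\mathbb P(\psi>\varepsilon)\le C\varepsilon h+O(h^2).$$
Thus $\pi(\bar u,z)=o(h)$. Differentiating along the flow and using the Cauchy–Schwarz inequality gives
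$$|\partial_z\pi(\bar u,z)|\le Ch\,(\mathbb E\psi_+^2)^{1/2}=o(h).$$

Let $\widetilde Q=(w_1^\circ-\bar w)/h$. Since $\bar w'(z)=\partial_zw_1(\bar u,z)$,
$$\widetilde Q=-\frac1h\int_u^{\bar u}\partial_uw_1^\circ+o(1),\qquad\partial_z\widetilde Q=-\frac1h\int_u^{\bar u}\partial_z\partial_uw_1^\circ+o(1).$$
By Step 3, the coefficients of $\widetilde Q$ converge in $C^1(Z)$ to those of
$$-\int_u^{u_*}g(u',z)\,du'=-\frac{\lambda-z}2(u_*-u)(\theta_0(z)-u).$$
Also $\bar w\to b/2$, because homogeneity, (11) and (12) give $V^\circ(0,1,1)=\frac12\partial_XV^\circ(0,1,1)\to b/2$.

**Step 5: Conclusion.** For $u\le u_3$, the right-hand side of (15) is $\bar w+h\min\{\widetilde Q,0\}$. Put $P=u+k(1-u)\ge1$ and apply (15) at $u/P$. Homogeneity gives (6) with
$$S_h=\frac{u^2}2\Big(1-\frac{e^{-t_1}}k\Big)+P^2\bar w,\qquad Q_h=P^2\,\widetilde Q(u/P,z).$$
Since $\partial_uS_h=(1-e^{-t_1}/k)u-2(k-1)P\bar w$, the limits (7) follow.

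For the last assertion, let $u<u'$ and $\xi=u'-u$. By (1) and the Lipschitz bound in $Y$,
$$V_{t_1}(u,1-u,k)\le e^{-t_1}\Big(u+\frac k2\xi\Big)\xi+(k-1)\xi(1-u')+V_{t_1}(u',1-u',k).$$
The right derivative in question is therefore at least $(1-e^{-t_1})u-(k-1)(1-u)$. This equals $h((\alpha+\beta)u-\beta)+O(h^2)$. ∎

*Proof of Lemma 5.5.* Choose an attainable $p_0$ such that
$$n(\theta)=p_0(\theta)\frac{(u_*-\theta)^3}{2b-u_*-\theta}$$
is constant on $[0,u_0]$ and strictly decreasing on $[u_0,\theta_+]$. This is possible because the fraction is decreasing, and the density of $\tanh N$ decreases to zero near $1$. Take the constant small and place the remaining mass in $(\theta_-,0)$.

Let $\Phi(u)=\int g_0(u,\theta)\mathbf 1_{\{u<\theta\}}p_0(\theta)\,d\theta$. Differentiating twice gives
$$\Phi''(u)=-\frac{c\,n'(u)}{(u_*-u)^2},\qquad0\le u\le\theta_+.$$
So $\Phi$ is affine on $[0,u_0]$, strictly convex on $[u_0,\theta_+]$ and zero afterwards. It is $C^1$, and $\Phi(0)>0$.

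Define $\alpha$ and $\beta$ by $\Phi(u)=\beta b-(\alpha+\beta)u$ on $[0,u_0]$. Then $\beta>0$, and $\varphi=\Phi+A_0$ has the stated signs. The inequality $\varphi(\theta_+)>0$ reads $(\alpha+\beta)\theta_+/b>\beta$. As $\theta_+/b<u_3<1$, it implies $(\alpha+\beta)u_3>\beta$ and $\alpha>0$. ∎

*Proof of Lemma 5.6.* Let $\mathcal C$ be the Banach space of $C^1$ functions on $\mathbb R$ supported in $[\theta_-/2,u_2]$. We first construct a right inverse of $\mathcal T_0$ on $\mathcal C$.

For $\phi\in\mathcal C$, consider
$$\int_u^{\theta_+}g_0(u,\theta)q(\theta)\,d\theta=\phi(u),\qquad\theta_-\le u\le\theta_+.$$
Since $g_0(u,u)>0$, differentiation turns this into an equivalent Volterra equation of the second kind. It has a unique continuous solution $q$. This solution vanishes on $[u_2,\theta_+]$, satisfies $\|q\|_\infty\le C\|\phi\|_{C^1}$, and is smooth if $\phi$ is.

Multiply $q$ by a fixed smooth cutoff that equals $1$ on $[\theta_-/2,\theta_+]$ and $0$ near $\theta_-$. Then subtract a multiple of a fixed bump function supported in $(\theta_-,\theta_-/2)$, so that the integral becomes zero. Call the result $\mathcal S\phi$. The operator $\mathcal S:\mathcal C\to C[\theta_-,\theta_+]$ is linear and bounded. Its values are supported in a fixed compact subset of $(\theta_-,\theta_+)$. Since $A_0$ does not depend on $\theta$, we have $\mathcal T_0\mathcal S\phi=\phi$ on $[\theta_-/2,\theta_+]$.

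The kernels are affine in $u$ with uniformly convergent coefficients. Hence $\mathcal T_h\to\mathcal T_0$ in the operator norm from $C[\theta_-,\theta_+]$ to $C^1[\theta_-,\theta_+]$. Let $\omega$ be a smooth function with values in $[0,1]$, supported in $(\theta_-/2,u_2)$ and equal to $1$ on $[0,u_1]$. For small $h$, a Neumann series solves
$$\phi+\omega\,(\mathcal T_h-\mathcal T_0)\mathcal S\phi=\omega\,(\varphi+hf'-\mathcal T_hp_0)\tag{18}$$
in $\mathcal C$. The right-hand side tends to zero in $\mathcal C$, and so does $\phi$.

Put $q=\mathcal S\phi$ and $p=p_0+q$. For small $h$, this is a probability density that is positive in the interior and equals $p_0$ near the endpoints. On $[0,u_1]$, equation (18) says that $\mathcal T_hp=\varphi+hf'$. On $[u_1,u_3]$ we have $\mathcal T_hp\to\varphi>0$ uniformly.

It remains to show that $q$ is smooth. By (18), the function $(1-\omega)\mathcal T_0q+\omega\mathcal T_hq$ is smooth on $[\theta_-/2,\theta_+]$. Differentiating it expresses
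$$\big((1-\omega(u))g_0(u,u)+\omega(u)g_h(u,u)\big)\,q(u)$$
as a smooth function plus integrals of $q$ against smooth kernels over $[u,\theta_+]$ and $[\theta_-,\theta_+]$. The factor in front of $q$ is smooth and positive. By induction, $q$ is smooth on $[\theta_-/2,\theta_+]$, and hence so is $\phi=\mathcal T_0q$. By (18), $\phi$ is supported in the support of $\omega$. So $\phi$ is smooth on $\mathbb R$, and $q=\mathcal S\phi$ is smooth everywhere. ∎

*Proof of Lemma 5.7.* Let $\Psi:[-1,1]\to[\theta_-,\theta_+]$ be the decreasing map that sends the law of $\tanh N$ to $p$. Since $p$ is attainable, $\Psi$ is an isometry near the endpoints and a smooth diffeomorphism of the closed intervals. Put $\bar L=1+\beta h+(\lambda+1)h^2$, and define $L$ on $[0,t_1]$ as follows.

* On $[0,t_0']$ it follows the arc from $1$ to $\bar L$.
* On $[t_0',t_1/2]$ it equals $\bar L+h^2\tanh N_t$, where $N_t=(W_t-W_{t_0'})/\sqrt{t_1/2-t_0'}$.
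* On $[t_1/2,t_1]$ it moves linearly to $k(z_h(\theta))$, where $\theta=\Psi(\tanh N_{t_1/2})$.

We check that all six phases define a piecewise smooth diffusion. In the first phase we use a relative drift that depends only on time; it is at least $\beta/(2h)$. In the second, Itô's formula gives coefficients that are polynomials in $L$, with drift $O(h)$ and volatility $O(h^{3/2})$ on the reachable interval. The fifth phase is (5).

In each of the other three phases, $L_t$ is a convex combination of the initial and final values, with a weight that is smooth in $t$. The final value is a smooth function of the initial value with positive derivative. For the last phase, this uses the inequality $R\gamma>-b(1-b)$ from (4). Indeed, with $d$ replaced by $R$,
$$\Lambda'(1)=1+\frac{Ru_*}{(1-R)(1-u_*)}+\frac{R\gamma}{(1-R)(1-u_*)^2}>1-R>0.$$
So in these phases the paths solve an ordinary differential equation whose drift is smooth on a closed region containing them. The drift is positive on the arcs and $O(h)$ in the linear phase.

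Outside the first and fifth phases, extend the coefficients smoothly and cut them off close to these regions. Then, except in the fifth phase, the relative drift of $L$ exceeds $-1/4$ and its relative variance is below $\min\{v_0,1/4\}$. The relative drift of $K$ is that of $L$ minus $1$, so (c) follows. By pathwise uniqueness, the constructed process is the solution started from $1$. It stays within $O(\nu)$ of the function that equals $1$ on $[0,t_2]$ and then follows the arc to $\Lambda(1)$. This gives (d).

Finally, $k(z)<\bar L-h^2$ for $z\in Z$, so $L_t\ge L_{t_1}$ on $[t_0',t_1]$. Apply Lemma A.1 (ii) on this interval and Lemma A.1 (i) on $[0,t_0']$. Together with Proposition 5.4, this gives (8) and the remaining assertions. ∎

*Proof of Theorem 5.1.* Let $\widehat B=\{1/(1+y):y\in B\}\subset(0,u_0)$. Let $O$ be its interior, and let $O'=(0,1)\setminus\widehat B$. Both sets are open. So there are smooth functions $f_1,f_2$ on $\mathbb R$ with
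$$f_1'\ge0,\quad\{f_1'>0\}=O',\qquad f_2\ge0,\quad\{f_2>0\}=O.$$
Fix $p_0,\alpha,\beta$ by Lemma 5.5, then $\nu$, and then $h$. Apply Lemma 5.6 with $f=f_1+f_2$, and take the diffusion of Lemma 5.7.

By (6) and (8), we have $w'=h\,\mathcal T_hp$ on $[0,u_3]$. Thus $w'=h\varphi+h^2f'$ on $[0,u_1]$, and $w'>0$ on $[u_1,u_3]$. On $[u_3,1)$, the right derivative of $w$ is positive by the last assertions of Proposition 5.4 and Lemma 5.5. Consequently,
$$w_*=w-h^2f_2$$
is nondecreasing on $[0,1]$, constant on each component of $O$, and has positive right derivative on $O'$.

We claim that $H=w_*$. The inequality $H\ge w_*$ holds because $w\ge w_*$ and $w_*$ is nondecreasing. For $u\notin O$ we have $w(u)=w_*(u)$. For $u$ in a component $(u_-,u_+)$ of $O$, we have $w(u_+)=w_*(u)$. This proves the claim.

Lemma 4.2 now gives $\operatorname{int}B\subset Br_{0,1}\subset B$. Since $B$ is regular, $BR_{0,1}=B$. By Lemma 5.7, the continuous-time and four-date values agree at $(0,1)$. This proves (a).

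For $u\in O'$, the only minimiser in (8) is $u$. For $u\in(u_-,u_+)$, the only minimiser is $u_+$: we have $w>w_*$ on $O$, and every interval $(u_+,u')$ meets $O'$, since otherwise $u_+$ would belong to $O$. Translating back to $y$ gives (b). Properties (c) and (d) are part of Lemma 5.7. ∎

## C Proof of Theorem 6.1

Again let $\rho=\kappa=1$. Choose a nonempty regular set $B$ with $C_b\subset\operatorname{int}B$ and $B\cap C_w=\emptyset$. Let $\mathcal I\subset\{a:1/a\in\operatorname{int}B\}$ be a finite union of compact intervals that contains $\{1/y:y\in C_b\}$ in its interior.

As *base model*, take the construction above with $(m_0,v_0)=(-2,\epsilon/2)$. Fix $h$ so small that the relative drift of $L$ on $[0,t_0']$ exceeds $8e^Ta$ for all $a\in\mathcal I$.

The *perturbed model* is obtained by mollifying the relative drift and variance of $L$ in time, at scale $\iota$, and adding $\iota$ to the variance. For small $\iota$, it is a smooth diffusion with the required bounds. Its relative drift and volatility are bounded and Lipschitz in $\log l$, uniformly in $\iota$. For the volatility this follows from Minkowski's inequality.

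For either model, in discrete or continuous time, write
$$F(t,l,a)=V_t(a,1,l),\qquad f=\frac{2F-e^{-t}a}{a+l},\qquad\Gamma=\partial_a^+F-f.$$
Then $(a+l)\Gamma$ is the function $G$ of Lemma 4.2 at the ratio $y=e^t/a$, and $0\le\Gamma\le2$.

**Step 1: Stability of values.** By (9), replacing $L$ by $\widetilde L$ changes the cost of a strategy for one share by at most $\frac12\mathbb E\sup|L-\widetilde L|$. Postponing all trades to the next date of a grid raises the cost by at most half the expected modulus of continuity of $L$. Standard estimates for Lipschitz equations therefore give the following facts.

* The functions $F$ are Lipschitz in $l$, uniformly in $\iota$ and in the grid. For $a\in\mathcal I$, the same holds for $f$.
* The values on a grid converge to the continuous-time values as the mesh tends to zero, locally uniformly and uniformly in $\iota$.
* The perturbed values converge locally uniformly to the base values as $\iota\to0$.

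By Lemma A.1 (i), the base value is continuous in $(t,l,a)$ for $t<t_0'$.

**Step 2: The wait points.** In the base model, $\Gamma(0,1,a)>0$ whenever $1/a\notin B$, by the proof of Theorem 5.1. Right derivatives of concave functions are lower semicontinuous under joint convergence of the function and the point. So for small $\iota$ and $(t,l)$ near $(0,1)$, the perturbed $\Gamma$ is positive on a fixed neighbourhood of $\{1/y:y\in C_w\}$. This proves the assertion on $C_w$.

**Step 3: Near-flatness at the buy points.** In the base model at $(t,l)=(0,1)$, the choice $\xi=0$ is strictly suboptimal in Lemma A.1 (i) for $a$ near $\mathcal I$. By continuity, this remains true on a box
$$\mathcal N=[0,r]\times[1-2r,1+2r],\qquad 0<r<\min\{t_0',1/2\}.$$
There $\Gamma=0$, and $F$ is locally a quadratic polynomial in $a$. Derivatives of concave functions converge locally uniformly where the limit is $C^1$. Hence, for the perturbed model on a grid of mesh $\Delta$,
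$$\sup_{\mathcal N\times\mathcal I}\Gamma\to0\qquad\text{as }\iota,\Delta\to0.\tag{19}$$

**Step 4: A one-step inequality.** Consider grid dates $t$ and $t+\Delta\le r$. Fix $a\in\mathcal I$ and $|l-1|\le r$, and let $L'=L_{t+\Delta}$ given $L_t=l$.

We always have $F(t,l,\cdot)\le\mathbb EF(t+\Delta,L',\cdot)$. If this is strict at $a$, a block trade is optimal and $\Gamma(t,l,a)=0$. If it is an equality, the right derivatives at $a$ satisfy the same inequality. The definition of $\Gamma$ then gives
$$\Gamma(t,l,a)\le\mathbb E\,\Gamma(t+\Delta,L',a)+\frac{(e^{-t}-e^{-t-\Delta})a-\mathbb E[(L'-l)f(t+\Delta,L',a)]}{a+l}.$$
Since $\partial_a^+F\ge e^{-T}$, (19) gives $f\ge e^{-T}/2$ on $\mathcal N\times\mathcal I$ for small $\iota$ and $\Delta$. The Lipschitz bound on $f$ and the lower bound on the drift yield
$$\mathbb E[(L'-l)f(t+\Delta,L',a)]\ge\tfrac12e^{-T}\,\mathbb E(L'-l)-C\,\mathbb E(L'-l)^2\ge2a\Delta-C(\iota+\Delta)\Delta.$$
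So there is $c_1>0$ such that, for all small $\iota$ and $\Delta$,
$$\Gamma(t,l,a)\le\big(\mathbb E\,\Gamma(t+\Delta,L',a)-c_1\Delta\big)_+.\tag{20}$$

**Step 5: Exact flatness.** We use a barrier argument familiar from obstacle problems. Fix $t_*\le r/2$ and $|l_*-1|\le r/2$. Take a grid of mesh $\Delta$ that is equidistant from $t_*$ to $r$, and put
$$\phi(t,l)=c_2\big(t-t_*+(l-l_*)^2\big).$$
Choose $c_2>0$, independently of $\iota,\Delta,t_*,l_*$, so that $\mathbb E\phi(t+\Delta,L')\le\phi(t,l)+c_1\Delta/2$ for $|l-1|\le r$.

If $t=r$, or if $t\ge t_*$ and $r\le|l-1|\le2r$, then $\phi\ge c_2r^2/4$. By (19), we have $\Gamma\le\phi$ at these points of $\mathcal N$ once $\iota$ and $\Delta$ are small. For $|l-1|\le r$, the probability that $|L'-1|>2r$ is $O(\Delta^2)$, and $\Gamma\le2$ everywhere. Backward induction with (20) now gives $\Gamma\le\phi$ on $\mathcal N$ at all grid dates from $t_*$ on.

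In particular, $\Gamma(t_*,l_*,a)=0$ for all $a\in\mathcal I$. So the discrete-time function $H$ at $(t_*,e^{-t_*}l_*)$ is constant on each of the corresponding intervals. Keep $\iota$ fixed and let $\Delta\to0$. By Step 1, the continuous-time function $H$ is constant on the same intervals. Lemma 4.2 gives $C_b\subset Br_{t,\kappa'}$ for all $(t,\kappa')$ near $(0,1)$. ∎

## References

Ackermann, J., T. Kruse, and M. Urusov (2021a): Optimal trade execution in an order book model with stochastic liquidity parameters. *SIAM Journal on Financial Mathematics* 12. arXiv:2006.05843.

Ackermann, J., T. Kruse, and M. Urusov (2021b): Càdlàg semimartingale strategies for optimal trade execution in stochastic order book models. *Finance and Stochastics* 25.

Alfonsi, A., A. Fruth, and A. Schied (2010): Optimal execution strategies in limit order books with general shape functions. *Quantitative Finance* 10.

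Bank, P., and A. Fruth (2014): Optimal order scheduling for deterministic liquidity patterns. *SIAM Journal on Financial Mathematics* 5. arXiv:1310.3077.

Becherer, D., T. Bilarev, and P. Frentrup (2018): Optimal liquidation under stochastic liquidity. *Finance and Stochastics* 22. arXiv:1603.06498.

Boldrin, M., and L. Montrucchio (1986): On the indeterminacy of capital accumulation paths. *Journal of Economic Theory* 40.

Chevalier, E., Y. Hafsi, V. Ly Vath, and S. Pulido (2025): Optimal execution under liquidity uncertainty. arXiv:2506.11813.

De Angelis, T., G. Ferrari, and J. Moriarty (2014): A solvable two-dimensional singular stochastic control problem with non convex costs. arXiv:1411.2428.

Fruth, A. (2011): *Optimal Order Execution with Stochastic Liquidity.* PhD thesis, TU Berlin.

Fruth, A., T. Schöneborn, and M. Urusov (2014): Optimal trade execution and price manipulation in order books with time-varying liquidity. *Mathematical Finance* 24. arXiv:1109.2631.

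Fruth, A., T. Schöneborn, and M. Urusov (2019): Optimal trade execution in order books with stochastic liquidity. *Mathematical Finance* 29. Numbering refers to the version of December 8, 2017.

Moriarty, J., and N. Rodosthenous (2024): The one-shot problem: Solution to an open question of finite-fuel singular control with discretionary stopping. arXiv:2411.04301.

Obizhaeva, A., and J. Wang (2013): Optimal trading strategy and supply/demand dynamics. *Journal of Financial Markets* 16.

Predoiu, S., G. Shaikhet, and S. Shreve (2011): Optimal execution in a general one-sided limit-order book. *SIAM Journal on Financial Mathematics* 2.
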